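# The Limits of Flexibility Guarantees for Alignment Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Amin, Weinstein and Marks proved that the alignment kernel has discrete masses exactly when its gap penalty passes an explicit threshold. Above the threshold, the kernel is universal, is characteristic and metrizes the space of sequence distributions. We determine how far this guarantee extends when the gap penalty depends on neighbouring letters, as it does in practical alignment software.

If the penalty looks in one direction only, an explicit criterion survives for contexts of any length. If it looks $r$ letters in both directions, the guarantee tolerates variations of order $1/r$, and this order is sharp. In particular, take any two distinct penalty values, however large and however close. Using the lower one on a suitable finite list of DNA motifs, and the higher one elsewhere, gives a normalized kernel that is not even characteristic. No algorithm can distinguish such lists from those that give discrete masses. We prove that universality is $\Pi_2$-complete, while the discrete mass property is $\Pi_3$-complete. Finally, we identify all the real numbers that occur as thresholds. They include noncomputable ones.

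## 1 Introduction

Suppose a scientist wants to check whether a generative model of DNA reproduces their data. The sequences differ by insertions and deletions, so they compare the two distributions using the maximum mean discrepancy (MMD) of an alignment kernel. A theorem of Amin et al. (2023) tells them how to set its parameters. If $K$ is the matrix that compares letters and each unmatched letter costs $\mu$, the kernel has discrete masses if and only if

$$2\mu>\log\sigma,\qquad \sigma=\mathbf 1^TK^{-1}\mathbf 1. \tag{1}$$

Under this condition, the MMD detects every difference between distributions.

The scientist also knows that some sequence motifs are hotspots for insertions and deletions. So they lower the penalty slightly on those motifs, keeping it far above the threshold (1). The kernel is still strictly positive definite, and is still computed by dynamic programming. One would expect the guarantee to persist, or at least to be checkable by some refinement of (1).

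We show that both expectations can fail, and we find where the failure begins.

- **One-sided context is safe.** If the penalty depends only on the letters up to the current position, (1) extends to an explicit necessary and sufficient condition (Theorem 5).
- **Two-sided context is safe only up to order $1/r$.** With $r$ letters of context on each side, variations below $c/r$ preserve discrete masses (Theorem 6). Variations of size $C/r$ can give two distributions with disjoint supports an MMD of zero (Theorem 10).
- **No computable criterion exists.** Even with $K$ and two nearby penalty values fixed, no algorithm separates kernels with discrete masses from kernels that are not characteristic (Theorem 13).
- **The difficulty can be measured exactly.** The possible thresholds are the real numbers $\sup_x\limsup_y f(x,y)$ with $f$ computable (Theorem 15). The discrete mass property is strictly harder to decide than universality, which it is used to certify (Theorem 16).

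Section 2 defines the kernels, Section 3 shows the mechanism of failure in a small case, and Section 4 discusses earlier work. Section 5 develops tools, which Section 6 uses to prove the positive results. Section 7 presents the main construction. Sections 8 and 9 derive the lower bounds, and Section 10 discusses their scope. The longer proofs are in the appendices.

## 2 Notation

Let $\mathcal B$ be a finite alphabet and $S$ the set of finite sequences over it. We write $X=X_1\cdots X_{|X|}$, and pad sequences on both sides with a stop symbol $\#$. The matrix $K$, indexed by $\mathcal B$, is symmetric and strictly positive definite. Besides $\sigma$, we use the constants

$$s=\max_b\sqrt{K_{bb}},\qquad \kappa=\Big(\sum_{b,b'}|(K^{-1})_{bb'}|\Big)^{1/2}.$$

A kernel $k$ on $S$ has *discrete masses* if its Hilbert space $\mathcal H_k$ contains every delta function $\delta_X$. This property is unchanged by passing to the normalized kernel $\hat k(X,Y)=k(X,Y)/\sqrt{k(X,X)k(Y,Y)}$.

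The other three notions of flexibility always refer to $\hat k$. It is *universal* if $\mathcal H_{\hat k}$ is a dense subspace of $C_0(S)$. It is *characteristic* if distinct distributions have nonzero MMD. It *metrizes* the space of distributions if convergence in MMD implies convergence in total variation. When each $\hat k(X,\cdot)$ lies in $C_0(S)$, discrete masses imply universality and metrization, and each of these implies characteristicness (Amin et al., 2023; Sriperumbudur et al., 2011).

**Definition 1 (Context-dependent alignment kernel).** Give position $i$ of each sequence $X$ a gap weight $w_i(X)>0$, or equivalently a penalty $-\log w_i(X)$. Define

$$k_w(X,Y)=\sum_{I,J}\ \prod_{a=1}^{|I|}K_{X_{i_a}Y_{j_a}}\prod_{i\notin I}w_i(X)\prod_{j\notin J}w_j(Y).$$

The sum is over sets $I=\{i_1<i_2<\cdots\}$ and $J=\{j_1<j_2<\cdots\}$ of positions of $X$ and $Y$ with $|I|=|J|$. We call $w$ a *table of radius $r$* if $w_i(X)$ is a function of $X_{i-r}\cdots X_{i+r}$.

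The constant table $w=e^{-\mu}$ gives the kernel in (1), which is the case $\Delta\mu=0$ of Amin et al. (2023).

We treat sequences as monomials in noncommuting letters, with the empty sequence equal to $1$. A finitely supported measure on $S$ is then a polynomial. We write $[X]f$ for the coefficient of $X$ in a polynomial or series $f$, and $(f)_n$ for its part of degree $n$.

Let $\|\cdot\|$ be the norm in which sequences of different lengths are orthogonal, and sequences $V,V'$ of equal length have inner product $\prod_iK_{V_iV'_i}$. Its dual norm $\|\cdot\|_*$ is defined in the same way from $K^{-1}$. Both norms are multiplicative on homogeneous polynomials. For any real weights $w$, define a linear map on polynomials by

$$\Phi_wX=(X_1+w_1(X))(X_2+w_2(X))\cdots(X_{|X|}+w_{|X|}(X)).$$

Expanding the product shows that $k_w(X,Y)$ is the inner product of $\Phi_wX$ and $\Phi_wY$. Since $\Phi_wX$ equals $X$ plus shorter sequences, $\Phi_w$ is invertible. So $k_w$ is strictly positive definite.

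A property is $\Pi_2$ if it has the form $\forall x\,\exists y\,R$ with $R$ decidable, and $\Pi_3$ if it has the form $\forall x\,\exists y\,\forall z\,R$. We use two standard complete problems, each taking a primitive recursive relation $R(x,y)$ as input (Soare, 1987). Whether every $x$ has some $y$ with $R(x,y)$ is $\Pi_2$-complete. Whether every $x$ has only finitely many such $y$ is $\Pi_3$-complete.

## 3 Illustrative example

Take $K=I$ and $w=\alpha+\chi$, where $\alpha$ is constant and $\chi$ is $\beta$ at the last letter of a sequence and zero elsewhere. Then $\Phi_w=\Phi_\alpha\Phi_\chi$. For $j\ge1$ we have $\Phi_\chi\mathtt A^j=\mathtt A^j+\beta\mathtt A^{j-1}$, and likewise for $\mathtt C^j$. The following sum therefore telescopes:

$$\Phi_w\sum_{j=1}^J(-\beta)^{-j}(\mathtt A^j-\mathtt C^j)=(-\beta)^{-J}\big((\mathtt A+\alpha)^J-(\mathtt C+\alpha)^J\big).$$

If $\beta>1+\alpha$, the series converges absolutely in feature space and the right side tends to zero. The limit is a signed measure that the kernel cannot see.

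This example needs a very strong hotspot, and its defect is easy to spot. We will remove both features. First, a run of $h$ identical hot letters offers $h$ ways to delete one letter, which amplifies $\beta$ to $h\beta$. We grow two runs in alternation, so that deleting several letters at once leaves the chain and can be cancelled separately. Second, we make the chain record a computation. Whether it is infinite then becomes a halting problem.

## 4 Related work

### 4.1 Flexibility of sequence kernels

The alignment kernel comes from Haussler (1999), and product feature maps such as $\Phi_w$ are standard (Király and Oberhauser, 2019). Jorgensen and Tian (2015) characterized discrete masses through inverse Gram matrices.

The closest work is Amin et al. (2023). They prove (1) and its analogues for affine gaps and local alignments. They also extend it to tables of radius zero, and we borrow their device of separating the insertion direction from the letters orthogonal to it. We know of no earlier criterion for positive radius.

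Tables of positive radius are natural in practice. ClustalW lowers gap penalties in hydrophilic stretches (Thompson et al., 1994), and Dindel uses indel rates that depend on homopolymer length (Albers et al., 2011).

### 4.2 Hardness and undecidability

Gärtner et al. (2003) showed that sufficiently expressive graph kernels are hard to evaluate. Our kernels are easy to evaluate, and the difficulty lies in deciding whether they are expressive.

Contextual insertion is known to simulate computation (Kari and Thierrin, 1996; Kari and Sosík, 2008). From that literature we take the idea of leaving obsolete symbols in place and moving past them. Our setting also requires control of every initial sequence, of simultaneous deletions and of their weights. Halting from all configurations is known to be $\Pi_2$-complete (see Kurtz and Simon, 2007). Theorem 15 is modelled on the description of the entropies of tiling systems by Hochman and Meyerovitch (2010). For the hierarchy of real numbers, see Zheng and Weihrauch (2001).

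## 5 Characterizing alignment kernels with discrete masses

In this section we reduce the discrete mass property to a question about $\Phi_w^{-1}$. Define the *dual series* of $X$ by

$$c_w^X=\sum_{V\in S}\big([X]\Phi_w^{-1}V\big)\,V.$$

The first result is the criterion of Jorgensen and Tian (2015) in these coordinates.

**Proposition 2 (Discrete masses are dual series of finite norm).** We have $\delta_X\in\mathcal H_{k_w}$ if and only if $\|c^X_w\|_*<\infty$.

*Proof.* By the Riesz representation theorem, $\delta_X\in\mathcal H_{k_w}$ if and only if there is a $C$ with $|[X]\nu|\le C\|\Phi_w\nu\|$ for all polynomials $\nu$. Substitute $f=\Phi_w\nu$. The functional $f\mapsto[X]\Phi_w^{-1}f$ has norm $\|c_w^X\|_*$. ∎

Next we separate off a background weight that ignores context. We identify a function $t$ on $\mathcal B$ with the polynomial $\sum_bt(b)\,b$. The constant function $\alpha\ge0$ has $\|t\|_*=\alpha\sqrt\sigma$.

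**Proposition 3 (Background weights factor out).** Let $w_i(X)=t(X_i)+\chi_i(X)$ and $D=\sum_{n\ge0}(-t)^n$. Then $\Phi_w=\Phi_t\Phi_\chi$ and

$$c_w^X=\sum_{Y}\big([Y]c_\chi^X\big)\,DY_1DY_2\cdots DY_{|Y|}D. \tag{2}$$

If $\|t\|_*<1$, then

$$\|c_w^X\|_*\le\sum_n(1-\|t\|_*)^{-n-1}\|(c^X_\chi)_n\|_*. \tag{3}$$

*Proof.* The map $\Phi_t$ is the substitution $b\mapsto b+t(b)$. This gives the factorization, and also $\Phi_w^{-1}=\Phi_\chi^{-1}\Phi_{-t}$. Expanding $\Phi_{-t}V$ shows that $\sum_V([Y]\Phi_{-t}V)V=DY_1D\cdots Y_{|Y|}D$, which proves (2). Inserting $j$ factors of $t$ at fixed positions in a homogeneous polynomial multiplies its norm by $\|t\|_*^j$. Summing over insertions gives (3). ∎

We also check that the implications in Section 2 apply to our kernels.

**Proposition 4 (Normalized kernels vanish at infinity).** For a positive table $w$, there are constants $\theta<1$ and $C_X$ such that

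$$|\hat k_w(X,Y)|\le C_X(1+|Y|)^{|X|}\theta^{|Y|}.$$

They can be computed when $K$ and $w$ are rational.

*Proof.* Choose a rational $z>0$ with $z^2\sigma<1$. The functional $V\mapsto z^{|V|}$ has norm $(1-z^2\sigma)^{-1/2}$. Applying it to $\Phi_wY$ gives

$$\sqrt{k_w(Y,Y)}\ge\sqrt{1-z^2\sigma}\,\prod_j(z+w_j(Y)).$$

There are at most $(1+|Y|)^{|X|}$ alignments of $X$ and $Y$. Each matches at most $|X|$ letters, so its weight is at most $C'_X\prod_jw_j(Y)$ in absolute value. Take $\theta=\max w/(z+\max w)$. ∎

## 6 Gap penalties with guaranteed flexibility

In this section we extend (1) in two ways.

### 6.1 One-sided context

Suppose $w_i(X)=w(X_1\cdots X_i)$ is an arbitrary positive function of the prefix. It could, for instance, be the output of an autoregressive model. For $Y\in S$, put $t_Y=\sum_bw(Yb)\,b$.

**Theorem 5 (One-sided context has an explicit criterion).** The kernel $k_w$ has discrete masses if and only if $t_Y^TK^{-1}t_Y<1$ for every $Y\in S$.

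*Proof.* We have $(\Phi_wY)\,b=\Phi_w(Yb)-w(Yb)\Phi_wY$. Expand $V$ in the basis $\{\Phi_wY\}$, multiply on the right by a letter, and compare coefficients. This gives $c_w^\emptyset(1+t_\emptyset)=1$ and $c_w^{Yb}(1+t_{Yb})=c_w^Yb$. Hence

$$c_w^X=(1+t_\emptyset)^{-1}X_1(1+t_{X_1})^{-1}X_2\cdots X_{|X|}(1+t_X)^{-1}.$$

If every $\|t_Y\|_*<1$, expanding the geometric series shows that $\|c_w^X\|_*<\infty$.

Conversely, suppose $\|c^X_w\|_*<\infty$. Left multiplication by $1+t_Y$ is bounded, and removing a common first letter rescales the norm by a constant. Stripping factors from the left therefore shows that $(1+t_X)^{-1}$ has finite norm. Its squared norm is $\sum_n\|t_X\|_*^{2n}$, so $\|t_X\|_*<1$. ∎

### 6.2 Weak two-sided context

**Theorem 6 (Variations of order $1/r$ are safe).** Let $w$ be a positive table of radius $r$ with values in $[\alpha,\alpha+\beta]$, where $\alpha\ge0$. If

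$$\alpha\sqrt\sigma+e\kappa(r+1)\beta<1,$$

then $k_w$ has discrete masses.

*Proof.* Put $\chi=w-\alpha$. We expand a sequence $V$ in the basis $\{\Phi_\chi Y\}$ by correcting one factor at a time.

A *term* is a product $\prod_i(Y_i+u_i)$ with all $u_i\in[0,\beta]$, together with a pointer $p$ such that $u_i=\chi_i(Y)$ for $i\le p$. We start with $Y=V$, $u=0$ and $p=0$. While $p<|Y|$, we split the term using

$$Y_{p+1}+u_{p+1}=\big(Y_{p+1}+\chi_{p+1}(Y)\big)+\big(u_{p+1}-\chi_{p+1}(Y)\big).$$

In the first branch the pointer advances by one. In the second, a letter is deleted and the term acquires a scalar factor of absolute value at most $\beta$. The deletion leaves the windows at positions $i\le p-r$ intact, so we reset the pointer to $\max(p-r,0)$. Every branch ends at a multiple of some $\Phi_\chi X$.

A branch ending at $X$ has $d=|V|-|X|$ deletions and at most $|X|+rd$ advances. It is determined by the times of its deletions. So

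$$\big|[V]c_\chi^X\big|\le\binom{|X|+(r+1)d}{d}\beta^d\le e^{|X|}\big(e(r+1)\beta\big)^d.$$

A homogeneous polynomial of degree $n$ with coefficients in $[-1,1]$ has dual norm at most $\kappa^n$. The series (3) therefore converges, and Proposition 2 applies. ∎

## 7 Gap penalties that run a machine

In this section we build tables whose dual series follow a given computation. From here on, the alphabet contains at least three letters $\mathtt A,\mathtt C,\mathtt G$.

**Definition 7 (Sweeping machine).** A sweeping machine has a finite set $Q$ of states, each either rightward or leftward, and a partial map $\Delta:Q\times(Q\cup\{\#\})\to Q$. The state $\Delta(q,a)$ has the direction of $q$ if $a\ne\#$, and the opposite direction if $a=\#$.

A *configuration* is a word over $Q$ with one underlined symbol, the head. A rightward head makes the move $\underline q\,a\to q\,a\,\underline{q'}$, where $q'=\Delta(q,a)$. If it is the last symbol, it makes the move $\underline q\to q\,\underline{q'}$, where $q'=\Delta(q,\#)$. Leftward heads behave symmetrically. The machine halts when $\Delta$ is undefined.

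Given a nonnegative table $\chi$, we call a letter *hot* if its weight is nonzero.

**Proposition 8 (Hotspots can run any sweeping machine).** Take integers $m,L\ge1$, a sweeping machine with at most $2^m$ states, and weights $\beta_q>0$. Put $\ell=1+m+2L$. One can compute a table $\chi$ of radius $10\ell$, with values in $\{0\}\cup\{\beta_q\}_q$, that has the following properties. Each non-halting configuration has a *chain* $X^0,X^1,\dots$ of sequences over $\{\mathtt A,\mathtt C,\mathtt G\}$ with $|X^j|=|X^0|+j$, such that:

**(a)** For $j\ge1$, the sequence $X^j$ has $h_j\in\{1,\dots,L\}$ hot letters, all of one weight $\omega_j$, and

$$\Phi_\chi X^j=X^j+h_j\omega_jX^{j-1}+E_j,\qquad E_j=\sum_{d=2}^{h_j}\binom{h_j}{d}\omega_j^d\,Z^{j,d}.$$

Each $Z^{j,d}$ has length $|X^j|-d$, has no hot letters, and lies on no chain.

**(b)** Suppose the $n$th move is made by state $q$. Over the indices $(n-1)\ell<j\le n\ell$, we have $\omega_j=\beta_q$ and $\prod_jh_j=(L!)^2$.

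**(c)** With $P_j=\prod_{i=1}^jh_i\omega_i$, we have $c_\chi^{X^0}=\sum_{j\ge0}(-1)^jP_jX^j$. For every $X\in S$, the series $c_\chi^X$ is a finite linear combination of individual sequences and such chain series.

**(d)** For distinct configurations of equal length, the sequences $X^1$ are distinct and have equal length.

The proof is in Appendix A. Part (c) covers all sequences, including those that encode nothing or contain many heads. This lets us prove that discrete masses are present, as well as that they are absent.

**Proposition 9 (Halting controls flexibility).** In Proposition 8, take all $\beta_q=\beta$, and let $w=\alpha+\chi$ with $\alpha>0$.

1. If $\alpha^2\sigma<1$ and the machine halts from every configuration, then $k_w$ has discrete masses.
2. If $\beta(L!)^{2/\ell}>s+\alpha$ and there are two distinct non-halting configurations of equal length, then $\hat k_w$ is not characteristic. The two distributions with MMD zero can be chosen with disjoint supports and exponentially decaying length tails.

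*Proof.* In the first case there are no chains. By (c), every $c^X_\chi$ is a polynomial, so (3) is finite.

In the second case, take one of the two chains and define

$$\nu_J=\Phi_\chi^{-1}X^0+\sum_{j=1}^J\frac{(-1)^j}{P_j}\,(X^j-E_j).$$

By (a), $\Phi_\chi E_j=E_j$, so $\Phi_\chi(X^j-E_j)=X^j+(P_j/P_{j-1})X^{j-1}$. The sum telescopes to $\Phi_\chi\nu_J=(-1)^JX^J/P_J$.

Multiplication by a letter has operator norm at most $s$. By (b), $P_j\ge c\gamma^j$ for some $c>0$, where $\gamma=\beta(L!)^{2/\ell}>s+\alpha$. Hence

$$\|\Phi_w\nu_J\|=\frac{\|\Phi_\alpha X^J\|}{P_J}\le\frac{(s+\alpha)^{|X^0|+J}}{c\gamma^J}\to0.$$

Let $\nu$ be the coefficientwise limit of $\nu_J$, and put $\pi(Y)=([Y]\nu)\sqrt{k_w(Y,Y)}$. The absolute values of the coefficients of $X^j-E_j$ sum to at most $(1+\beta)^L$. Every sequence $Y$ appearing in it has length $j+O(1)$ and at most $L$ hot letters, so $\sqrt{k_w(Y,Y)}\le C(s+\alpha)^j$. Thus $\pi$ is a finite signed measure with exponentially decaying length tails, and $\sum_Y\pi(Y)\hat k_w(Y,\cdot)=0$.

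The other chain gives a measure $\pi'$ with the same properties. By (a) and (d), each measure is nonzero at the $X^1$ of its own chain and zero at the $X^1$ of the other. So they are linearly independent, and some nonzero combination has total mass zero. Its positive and negative parts, normalized, are the required distributions. ∎

## 8 Kernels with weak hotspots

In this section we study tables with just two values: $\alpha+\beta$ on a finite list of motifs, and $\alpha$ elsewhere.

### 8.1 The order $1/r$ is sharp

**Theorem 10 (Arbitrarily weak hotspots can destroy characteristicness).** Take any $K$ and any $\alpha,\beta>0$. If $r\ge40$ and $r\beta\ge120(s+\alpha)$, there is a table $w$ of radius $r$ with values in $\{\alpha,\alpha+\beta\}$ such that $\hat k_w$ is not characteristic.

*Proof.* Use the machine with one rightward state, one leftward state and $\Delta$ everywhere defined. It never halts. Take $m=1$ and $L+1=\lfloor r/20\rfloor\ge r/30$, so that $10\ell\le r$. From $n!\ge(n/e)^n$ and $n^{1/n}\le e^{1/e}$ we get

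$$(L!)^{2/\ell}=(L!)^{1/(L+1)}\ge\frac{L+1}{e^{1+1/e}}>\frac{L+1}4\ge\frac r{120}.$$

Now apply the second part of Proposition 9. ∎

Both $\alpha$ and $\alpha+\beta$ can lie as deep inside the safe region (1) as we like. The bounds also determine how large a penalty must be to protect against every context.

**Corollary 11 (The safe gap penalty is $\log r$).** Fix $K$ and one of the four flexibility properties. Consider the values of $\mu$ such that every table of radius $r$ with all penalties at least $\mu$ has that property. Their infimum is $\log r+O(1)$ as $r\to\infty$.

*Proof.* Theorem 6 with $\alpha=0$ shows that $\mu>\log(e\kappa(r+1))$ suffices. For $r\ge240$, Theorem 10 applies with $\alpha=\beta=240s/r$. It gives a kernel that is not characteristic, with all penalties at least $\log(r/(480s))$. ∎

### 8.2 Flexibility is undecidable

A *stack program* has finitely many stacks and instructions. An instruction either pushes a specified symbol or pops a stack. It then halts or names the next instruction. After a pop, this choice may depend on the symbol removed or on the stack being empty. A *snapshot* consists of an instruction and arbitrary finite stack contents. Stack programs can compute every computable function.

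**Proposition 12 (Sweeping machines execute stack programs).** From a stack program one can compute a sweeping machine, with states labelled by instructions, as follows. From any configuration, the machine halts or reaches a configuration that represents a snapshot. It then executes the program from that snapshot, one instruction per *round*, and halts exactly when the program does. Every move in a round is made by a state labelled with that round's instruction. Each round has four times as many moves as the preceding one. Every snapshot is represented by two distinct configurations of equal length.

The proof is in Appendix B.

**Theorem 13 (No algorithm recognizes flexible kernels).** Fix $K$ and $\alpha,\beta>0$ with $\alpha^2\sigma<1$. From a primitive recursive relation $R$, one can compute a table $w$ with values in $\{\alpha,\alpha+\beta\}$ such that:

- if $\forall x\,\exists y\,R(x,y)$, then $k_w$ has discrete masses;
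- otherwise, $\hat k_w$ is not characteristic.

In particular, all four flexibility properties are $\Pi_2$-hard.

*Proof.* Store numbers $x$ and $y$ as the heights of two stacks. The program repeats the following loop. It empties the other stacks and increments $y$. It then tests whether $R(x,y')$ holds for some $y'\le y$, restoring $x$ and $y$ afterwards. It halts if the test succeeds.

The test is primitive recursive, so it can be written with bounded loops (Meyer and Ritchie, 1967). We implement each bounded loop by popping, once per iteration, a stack that its body does not touch. By induction on nesting depth, such code reaches its end from every snapshot.

So from any snapshot the program halts or reaches the top of the main loop, with some value of $x$. From there it halts exactly when $\exists y\,R(x,y)$. Every value of $x$ occurs in some snapshot.

Apply Proposition 12. Choose $L$ with $\beta(L!)^{2/(1+m+2L)}>s+\alpha$, which is possible because the left side tends to infinity. Proposition 9 gives both conclusions. ∎

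Neither the true nor the false $\Pi_2$ sentences are computably enumerable. Therefore, for every sound and computably axiomatized proof system, some kernel of this form has discrete masses but cannot even be proved characteristic.

## 9 Thresholds and exact complexity

In this section we ask what replaces the number $\frac12\log\sigma$. We assume the alphabet has a fourth letter $\mathtt T$. We fix a match/mismatch matrix $K$, with ones on the diagonal and a single rational value in $(0,1)$ elsewhere. All kernels use positive rational tables.

Adding $\mu$ to every penalty replaces $w$ by $e^{-\mu}w$. This multiplies $(c_w^X)_n$ by $e^{-\mu(n-|X|)}$. Define

$$\mu_*(w)=\sup_X\,\limsup_{n\to\infty}\frac1n\log\|(c_w^X)_n\|_*. \tag{4}$$

By Proposition 2, the kernel has discrete masses for $\mu>\mu_*(w)$ and lacks them for $\mu<\mu_*(w)$. Theorem 6 shows that $\mu_*(w)<\infty$. For $w=1$ we recover $\mu_*=\frac12\log\sigma$.

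Let $v^2$ be the common diagonal entry of $K^{-1}$. Define the increasing function

$$\Psi(\xi)=\tfrac12\log\big(1+64\,v^2\,2^{3\xi/2}\big),\qquad 0\le\xi\le1.$$

**Proposition 14 (Thresholds can be programmed).** Given a rational $\beta>0$ and a program for a total function $f:\mathbb N^2\to\mathbb Q\cap[0,1]$, one can compute a table $w$ with

$$\mu_*(w)=\log\beta+\Psi\Big(\sup_x\limsup_yf(x,y)\Big).$$

The proof is in Appendix C.

**Theorem 15 (The set of all thresholds).** A real number is the threshold of some table if and only if it equals $\sup_x\limsup_yg(x,y)$ for a computable $g:\mathbb N^2\to\mathbb Q$.

*Proof.* The number $\|(c_w^X)_n\|_*^2$ is rational and computable from $X$ and $n$. Truncate the $n$th term of (4) below at $-n$, and approximate it to within $1/n$. This gives the required $g$.

Conversely, let $\theta=\sup_x\limsup_yg(x,y)$ be real. Choose a rational $\beta$ with $\Psi(0)<\theta-\log\beta<\Psi(1)$. Let $\psi$ be the inverse of $\Psi$, extended to all of $\mathbb R$ by the constants $0$ and $1$. It is computable, continuous and nondecreasing. Apply Proposition 14 to a rational $f(x,y)\in[0,1]$ within $2^{-y}$ of $\psi(g(x,y)-\log\beta)$. ∎

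For example, there is one finite table on DNA whose threshold is Chaitin's halting probability. For that table, no algorithm can decide which rational values of $\mu$ give discrete masses.

**Theorem 16 (Discrete masses are harder to decide than universality).** Given a table $w$, deciding whether $\hat k_w$ is universal is $\Pi_2$-complete. Deciding whether $k_w$ has discrete masses is $\Pi_3$-complete.

*Proof.* The norm of $\mathcal H_{\hat k_w}$ dominates the uniform norm. So universality holds exactly when, for every $X$ and rational $\epsilon>0$, some finite rational combination $f$ of the functions $\hat k_w(Y,\cdot)$ has $\|f-\delta_X\|_\infty<\epsilon$. By Proposition 4, this distance can be computed to any precision. Universality is therefore $\Pi_2$, and Theorem 13 gives hardness.

The discrete mass property says

$$\forall X\ \exists C\ \forall N:\quad\sum_{n\le N}\|(c_w^X)_n\|_*^2\le C,$$

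which is $\Pi_3$. For hardness, fix a rational $\beta$ with $\Psi(0)<-\log\beta<\Psi(1)$. Apply Proposition 14 to the indicator of a relation $R$. If every $x$ has only finitely many $y$ with $R(x,y)$, then $\mu_*(w)<0$ and $k_w$ has discrete masses. Otherwise $\mu_*(w)>0$, and it does not. ∎

## 10 Discussion

The criterion (1) extends to one-sided context of any length, and it tolerates two-sided variation of order $1/r$. Beyond that, flexibility can fail completely, and no general test detects the failure. The three alternating quantifiers in the Jorgensen–Tian criterion cannot be reduced, even for alignment kernels on DNA.

Amin et al. (2023) suggest learning kernels by composing transformations that preserve discrete masses. Theorem 13 supports building the guarantee in from the start, since it cannot always be checked afterwards. It also shows that any effective system of sound rules must miss some flexible kernels. Theorem 5 offers one large family that is safe to learn.

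Our lower bounds are worst-case results. The motifs are long and engineered, and we make no claim that tables used in practice fail. Our positive results assume that there is no separate charge for opening a gap. The best constant in the $1/r$ law and the smallest radius at which undecidability appears remain open.

## Appendix A. Construction of the hotspot table

Here we prove Proposition 8.

### A.1 Cells and rules

Give the states distinct codes $\langle q\rangle\in\{\mathtt A,\mathtt C\}^m$. For $0\le i\le m+1$, let $q^{(i)}$ be the first $i$ letters of $\mathtt G\langle q\rangle$. For $1\le n\le2L$, let

$$q^{(m+1+n)}=\mathtt G\langle q\rangle\,\mathtt A^{\lceil n/2\rceil}\mathtt C^{\lfloor n/2\rfloor}.$$

We call $q^{(1)},\dots,q^{(\ell)}$ *cells*, and call $q^{(\ell)}$ *complete*. A cell of length at least $\ell-2$ contains the whole code.

If $1\le i\le m+1$, the only *fresh* letter of $q^{(i)}$ is its last. Otherwise, the fresh letters are the displayed run of $\mathtt A$s when $n$ is odd, and the displayed run of $\mathtt C$s when $n$ is even. The numbers of fresh letters in $q^{(1)},\dots,q^{(\ell)}$ have product $(L!)^2$.

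Deleting one fresh letter from $q^{(i)}$ gives $q^{(i-1)}$. Deleting two or more gives $\mathtt G\langle q\rangle\mathtt A^a\mathtt C^c$ with $a-c\notin\{0,1\}$, which is not a cell.

Cut an arbitrary sequence into nonempty *blocks* just before each $\mathtt G$. A block is *broken* if it is not a cell, and *incomplete* if it is not a complete cell. Join two incomplete blocks when at most one block lies between them. The connected components are called *clusters*.

For each defined transition $q'=\Delta(q,a)$ we introduce $\ell$ rules. Write $\bar a=a^{(\ell)}$ for $a\in Q$, and let $\bar a$ be empty for $a=\#$. If $q$ is rightward, the rules are

$$\begin{aligned}
&\text{rule } i\le\ell-2:&q^{(\ell-1)}\,\bar a\,q'^{(i-1)}&\to q^{(\ell-1)}\,\bar a\,q'^{(i)},\\
&\text{rule }\ell-1:&q^{(\ell-1)}\,\bar a\,q'^{(\ell-2)}&\to q^{(\ell)}\,\bar a\,q'^{(\ell-2)},\\
&\text{rule }\ell:&q^{(\ell)}\,\bar a\,q'^{(\ell-2)}&\to q^{(\ell)}\,\bar a\,q'^{(\ell-1)}.
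\end{aligned}$$

If $q$ is leftward, the three factors appear in the opposite order. The block that grows is the *target*.

An occurrence of either side of a rule, as consecutive blocks, is *guarded* if the five blocks before it and the two after it are complete, as far as they exist. When $a=\#$, it must also lie at the end of the sequence towards which $q$ moves. A *step* replaces a guarded left side by the right side. A *site* is a guarded right side.

Define $\chi$ to be $\beta_q$ on the fresh letters of the target of each site, where $q$ is the state in the site's rule. Set it to zero elsewhere. The following two facts show that this is well defined.

**Fact 1.** *The incomplete blocks of a guarded occurrence form one whole cluster. A cluster belongs to at most one guarded left side and at most one site.*

The first claim follows from the guards. For the second, the lengths of the blocks in the cluster determine the rule number:

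| Block lengths | Right side of rule | Left side of rule |
|---|---|---|
| $\ell-1$ and $i\le\ell-2$ | $i$ | $i+1$ |
| $\ell-2$ alone | $\ell-1$ | $\ell$ |
| $\ell-1$ alone | $\ell$ | $1$ |

It remains to recover $(q,a)$. If there are two blocks, the longer gives $q$, and whatever lies between them gives $a$. For the left side of rule 1, the block gives $q$. Its neighbour in the direction of $q$, or the absence of one, gives $a$.

In the remaining cases the block gives $q'$. Suppose $q'$ is rightward, the other case being symmetric. Then $a=\#$ exactly when the block is first in the sequence. In either case, $q$ and $a$ can be read from the adjacent blocks.

**Fact 2.** *If a site starts at block $p$, then the site of any cluster further left ends, together with its guards, by block $p-2$.*

Indeed, that cluster ends by block $p-6$. Its site has at most three blocks, so it ends by block $p-4$.

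Whether a letter is hot, and with what weight, depends on at most ten blocks of length at most $\ell$ and one further symbol on each side. So $\chi$ has radius $10\ell$.

### A.2 Chains

Encode a configuration by writing $q^{(\ell-1)}$ for its head and a complete cell for every other symbol. The result has one cluster. Applying the $\ell$ rules of a transition in order turns it into the encoding of the next configuration. By Fact 1, no other steps are possible along the way, and no step is possible once the machine halts. Conversely, any sequence with one cluster that admits a step is an encoding or one of these intermediate sequences.

The chain of a non-halting configuration starts at its encoding and follows these steps. Each $X^j$ with $j\ge1$ has exactly one site. Deleting one hot letter gives $X^{j-1}$. Deleting $d\ge2$ hot letters gives a sequence $Z^{j,d}$ whose only cluster contains a broken block. Such a sequence has no site and lies on no chain. This proves (a).

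During one move, the targets take each length $1,\dots,\ell$ once, which proves (b). The encoding is injective, its length is determined by that of the configuration, and $X^1$ determines $X^0$. This proves (d).

### A.3 Dual series of arbitrary sequences

Write $\Phi_\chi=I+N$, where $N$ deletes nonempty sets of hot letters. Since $N$ lowers length, $\Phi_\chi^{-1}=\sum_j(-N)^j$. It follows that

$$c_\chi^X=X-\sum_Y\big([X]NY\big)\,c_\chi^Y. \tag{5}$$

Call the passage from $X$ to $Y$ a *repair* if $X$ arises from $Y$ by deleting two or more hot letters of one site. The guards ensure that steps and repairs preserve the number and order of clusters, and alter only one cluster. Steps preserve the number of broken blocks, and each repair lowers it by one.

If $[X]NY\ne0$, then $Y$ can be reached from $X$ by steps and repairs. To see this, delete the chosen hot letters one site at a time, from right to left. By Fact 2, each deletion leaves the sites to its left intact. Consequently, $c_\chi^X$ is supported on the sequences reachable from $X$.

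**No clusters.** No step or repair applies, so $c_\chi^X=X$.

**One cluster.** Every $Y$ contributing to (5) has one cluster, and hence one site. So it arises from $X$ by a single step or repair.

If $X$ has no broken block, only a step is possible, and it is unique. Iterating (5) gives a polynomial if the steps terminate. Otherwise $X$ is a member $X^i$ of a chain, and

$$c_\chi^X=\sum_{j\ge i}(-1)^{j-i}(P_j/P_i)X^j.$$

This is a multiple of the chain series plus a polynomial.

If $X$ has a broken block, only repairs are possible. There are finitely many, and each produces a sequence with one cluster and no broken block. Equation (5) reduces this case to the previous one.

**Two or more clusters.** We show that every series of steps and repairs is finite. Suppose one is infinite. It contains only finitely many repairs, so we may discard an initial segment and assume it contains none. By the table in Fact 1, each cluster then uses rule numbers in cyclic order.

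Give a step the direction of its state $q'$. A cluster changes direction only when it applies rule 1 with $a=\#$, which we call a turn. Only the last cluster can turn at the right end, and only the first can turn at the left end. These are different clusters, so each turns at most once. Eventually all steps have $a\ne\#$, and every cluster that still moves has a fixed direction.

Suppose some cluster makes infinitely many rightward steps, and take the rightmost such cluster. Count the blocks between it and the next cluster, or the end of the sequence if there is no next cluster. Each of its uses of rule 1 lowers this count by one, and its other steps leave the count unchanged. The next cluster eventually makes only leftward steps, or none, and these cannot raise the count. Other clusters do not affect it.

So a nonnegative integer eventually never increases, yet decreases infinitely often. This is impossible, and the leftward case is symmetric.

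Each sequence admits finitely many steps and repairs. By König's lemma, only finitely many sequences are reachable from $X$, so $c_\chi^X$ is a polynomial. This completes the proof of (c). ∎

## Appendix B. Simulation of stack programs

Here we prove Proposition 12.

A *sweep* starts with a head $q_0$ at one end, facing the other symbols $a_1,\dots,a_n$. Listed in the order of travel, its result is

$$q_0\,a_1\,q_1\,a_2\,q_2\cdots a_n\,q_n.$$

One more move turns the head and creates the first state of the next sweep. That sweep faces $2n+1$ symbols, of which the odd-numbered ones are $q_n,\dots,q_0$. Counting its turn, the first sweep has $n+1$ moves and the next has $2(n+1)$. A round is a rightward sweep followed by a leftward sweep, so round lengths grow by a factor of four.

A state records a direction, an instruction, the parity of its index in the sweep, and a register that is empty or holds a stack symbol. It also has a *content*, consisting of one symbol or blank for each stack. A turn resets the parity.

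A configuration represents a snapshot if its head is at the left end and is the initial state $q_0$ for some instruction, as described next. Each stack is the list of its nonblank entries in $a_1,a_3,a_5,\dots$, with the top first.

By default, $q_i$ copies the content of $a_i$ for odd $i$, and has blank content for even $i$. There are two exceptions, both on the rightward sweep:

- For a push, $q_0$ carries the pushed symbol.
- For a pop, the first nonblank entry of the relevant stack goes into the register instead of being copied.

The register starts the round empty. It and the instruction are carried through both sweeps. The turn at the left end uses them to create the initial state for the next instruction. This transition is undefined if the program halts, and all other transitions are defined.

Copying preserves the left-to-right order of entries, so a round executes one instruction. From an arbitrary configuration, the head eventually halts or turns at the left end, after which a snapshot is represented. Finally, any stack contents can be written in the odd-numbered symbols. Changing an even-numbered symbol gives a second representative of the same length. ∎

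## Appendix C. Programming the threshold

Here we prove Proposition 14. Write $\xi=\sup_x\limsup_yf(x,y)$.

**The program.** We give each instruction a *level* in $\{0,1,2,3,4\}$. The program stores $x$ and $y$ as stack heights and repeats this loop.

1. Empty the other stacks and increment $y$.
2. Compute digits $d_1,\dots,d_y\in\{0,1,2,3\}$ with $|\sum_id_i4^{-i}-f(x,y)|\le4^{-y}$. Leave them on a stack with $d_y$ on top, and restore $x$ and $y$.
3. Pop this stack until it is empty. A pop that returns a digit $d$ is followed by a pop instruction of level $d$. Any other symbol is treated as the digit $0$.
4. When a pop finds the stack empty, execute one dummy instruction of level 4 and return to the top.

All other instructions have level 0. One pass therefore produces the levels $0,\dots,0,d_y,\dots,d_1,4$.

Apply Proposition 12. Then apply Proposition 8 with $L=1$ and $\beta_q=\beta2^\lambda$, where $\lambda$ is the level of the instruction labelling $q$. All the $h_j$ equal 1.

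**Growth along a chain.** Let $\gamma=\limsup_jP_j^{1/j}$. Then $\log_2(\gamma/\beta)$ is the upper limit of the average level over the first $j$ steps.

Let $\lambda_n$ be the level of round $n$, and define $u_0=0$ and $u_n=(\lambda_n+u_{n-1})/4$. Since round lengths grow by a factor of four, the average at the end of round $n$ is $3u_n+o(1)$. Within a round the average is monotone. Hence $\log_2(\gamma/\beta)=3\limsup_nu_n$.

An infinite execution that never reaches the top of the loop stays at level 0, so it has $\gamma=\beta$. Any other infinite execution runs the loop correctly for some $x$ and all large $y$. At its level-4 rounds,

$$u_n=1+\tfrac14f(x,y)+O(4^{-y}).$$

We always have $u_n\le4/3$. The round after a level-4 round has level 0, so it has $u_n\le1/3$. After that, $u_n\le1$ until the next level-4 round. Thus $\limsup_nu_n=1+\frac14\limsup_yf(x,y)$. Every $x$ occurs, so the supremum over chains is

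$$\sup\gamma=\beta\,2^{3+3\xi/4}. \tag{6}$$

**Adding a positive background.** Let $t(b)=\beta K_{b\mathtt T}$ and $w=t+\chi$. This is a positive rational table. We have $\|t\|_*=\beta$. Since $K^{-1}t$ is supported on $\mathtt T$, the polynomial $t$ is orthogonal to $\mathtt A$, $\mathtt C$ and $\mathtt G$ in the dual inner product.

Insert a chain series into (2) and expand each $D$. Two different terms of the same degree have their factors $t$ in different sets of positions, so they are orthogonal. For $0<z<\beta^{-2}$, this gives

$$\sum_nz^n\big\|(c_w^{X^0})_n\big\|_*^2=\sum_jP_j^2\,\frac{(zv^2)^{|X^j|}}{(1-z\beta^2)^{|X^j|+1}}.$$

By the root test, the right side converges if $z(\beta^2+v^2\gamma^2)<1$ and diverges if $z(\beta^2+v^2\gamma^2)>1$. So

$$\limsup_n\|(c_w^{X^0})_n\|_*^{2/n}=\beta^2+v^2\gamma^2.$$

An individual sequence $Y$ contributes to (2) a series whose part of degree $n$ has norm at most $C_Y\binom n{|Y|}\beta^n$. By Proposition 8(c), no $c_w^X$ therefore grows faster than the supremum over chains. Combining (4) and (6) gives

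$$e^{2\mu_*(w)}=\beta^2\big(1+64\,v^2\,2^{3\xi/2}\big),$$

as required. ∎
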